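\documentclass[10pt, conference]{IEEEtran}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\huge \bf Ordering transmissions for threshold functions of independent bits: a proof without induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of a collocated network hold independent Bernoulli bits with known probabilities. They broadcast these bits one at a time until it is determined whether at least $n-k$ of the $n$ bits equal $1$. Kowshik and Kumar showed that, to minimize the expected number of transmissions, it is optimal to start with the node whose probability of holding a $1$ is the $(k+1)$-th smallest.

We give a short, self-contained proof that uses no induction, dynamic programming or interchange of transmissions. Each node that never transmits receives a payment of mean one, and a count shows that the proposed ordering maximizes the total payment on every input. The same argument proves the classical rule for unequal transmission costs, for probabilities strictly between $0$ and $1$.
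\end{abstract}

\section{INTRODUCTION}
A sensor network is often deployed to answer a single question, such as whether enough of its sensors have detected an event. The answer may be settled well before every sensor has reported, and the remaining sensors can then save their energy. How much is saved depends on the order in which the reports are made.

We study this question in the collocated network of Kowshik and Kumar \cite{KK}. Every broadcast reaches all nodes, the measurements are independent bits with known probabilities, and one instance of a threshold function must be computed without error. Their main theorem identifies an optimal first transmitter from the ranking of the probabilities alone. Applied repeatedly, it gives an optimal strategy.

The difficulty is that, in general, no strategy uses the fewest transmissions on every input, so it seems necessary to weigh gains on some inputs against losses on others. We avoid this by keeping score differently. When the computation ends, a node that has stayed silent is paid if its bit agrees with the answer, and it is paid the reciprocal of the probability of that bit. On average, the total payment is the number of transmissions saved. For this score, one strategy is best on \emph{every} input. The only optimization left is to pick the smallest numbers from a list.

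Section \ref{sec_related} compares this argument with earlier proofs. Section \ref{sec_single} gives the model, the theorem and its complete proof. Section \ref{sec_costs} applies the argument to unequal costs.

\section{RELATED WORK}\label{sec_related}
The proof in \cite{KK} starts from the dynamic programming equation. It carries three families of inequalities through an induction on the number of nodes, using four algebraic lemmas. Acharya, Jafarpour and Orlitsky \cite{AJO} gave a simpler proof by way of \emph{verification}, where the value of the function is announced and need only be confirmed. In reliability theory, the same problem is known as testing a $k$-out-of-$n$ system. There the unit-cost rule goes back to Halpern \cite{Halpern}, and the rule for arbitrary costs to Ben-Dov \cite{BenDov} and to Salloum and Breuer \cite{SB}; see also \cite{CSF}.

The simplest earlier proof that we know is the verification argument, which has two parts. Part (i) shows that decreasing order of probability is optimal, among all adaptive strategies, for confirming the value $1$, and that increasing order is optimal for the value $0$. Part (ii) shows that one strategy matches both orders. These are Lemmas 2 and 1 of \cite{BenDov}, as restated in \cite[Section 2.1]{GNTZ}. Part (i) is itself a sequential decision problem, and the one-paragraph accounts of the argument rest on it: its proof is omitted in \cite{GGHK}, and is given as a separate lemma, for general matroids, in \cite[Lemma 3]{HPS}. Our proof does not use part (i). Its only probabilistic step is the mean of a single Bernoulli variable. The count in our Lemma \ref{lemma_max} is a direct form of part (ii), and the property it establishes is due to that earlier work.

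Replacing a cost by a surrogate that can be optimized on each sample path is also a known idea. We borrow it from Weber's proof of the Gittins index theorem \cite{Weber} and from the analysis of Pandora's box by Kleinberg, Waggoner and Weyl \cite{KWW}, which Singla \cite{Singla} extended to combinatorial problems. For the OR function, our accounting is essentially that of \cite{KWW}. A general threshold calls for two sets of rates, with the final answer deciding which set applies. We justify this by paying the silent nodes, whose bits had no part in that answer. To our knowledge, the theorem has not been proved in this way before.

\section{Optimal ordering for single instance computation}\label{sec_single}
Node $i \in \{1,\ldots,n\}$ holds a bit $X_i$. The bits are independent, with $P(X_i=1)=p_i$, and the nodes are numbered so that
\[
0 \le p_1 \le p_2 \le \cdots \le p_n \le 1 .
\]

\begin{definition}[Threshold functions]
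The function $\Pi_\theta(X_1,\ldots,X_n)$ equals $1$ when at least $\theta$ of its arguments are $1$, and equals $0$ otherwise.
\end{definition}

Fix $0 \le k \le n-1$ and write $f=\Pi_{n-k}(X_1,\ldots,X_n)$. The ordering problem of \cite{KK} is as follows. A \emph{strategy} repeatedly calls a node that has not yet transmitted, choosing it on the basis of the bits heard so far, and that node broadcasts its bit. The strategy stops once the bits heard fix $f$ whatever the other bits may be, that is, once it has heard $n-k$ ones or $k+1$ zeros. It is \emph{optimal} if it minimizes the expected number of transmissions. A randomized strategy is a mixture of deterministic ones, so we need only consider the latter.

\textbf{Notation:} $T$ denotes the number of transmissions. A node is \emph{silent} as long as it has not transmitted. The words \emph{above}, \emph{below}, \emph{highest} and \emph{lowest} refer to the numbering of the nodes.

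\subsection{The ordering rule}
Suppose that $s \le n-k-1$ ones and $z \le k$ zeros have been heard. The number of silent nodes is then
\[
n-s-z=(k-z)+1+(n-k-1-s).
\]
Let $R$ be the strategy that always calls \emph{the silent node with $k-z$ silent nodes below it and $n-k-1-s$ silent nodes above it}. Its first call is to node $k+1$.

\begin{theorem}\label{thm_main}
For all $n$, all $0 \le k \le n-1$, and independent bits with $p_1 \le \cdots \le p_n$, the strategy $R$ is optimal for computing $\Pi_{n-k}$. In particular, some optimal strategy begins with node $k+1$.
\end{theorem}

\textbf{Proof:} Assume first that $0<p_i<1$ for all $i$. When a strategy stops, pay each node $i$ that is still silent the amount
\begin{equation}\label{eq_pay}
\begin{cases}
1/p_i & \text{if } X_i=f=1,\\
1/(1-p_i) & \text{if } X_i=f=0,\\
0 & \text{if } X_i\ne f.
\end{cases}
\end{equation}
Let $W$ be the total payment.

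\begin{lemma}\label{lemma_mean}
Every strategy satisfies $E[W]=n-E[T]$.
\end{lemma}

\textbf{Proof:} Condition on the complete sequence of transmissions. This fixes $f$ and the set of $n-T$ silent nodes. The conditioning event only prescribes the bits of the nodes that transmitted, so by independence a silent node $i$ still holds $1$ with probability $p_i$. By (\ref{eq_pay}), its expected payment is $1$, whichever value $f$ has. Sum over the silent nodes and take expectations. $\Box$

\begin{lemma}\label{lemma_max}
On every input, $R$ maximizes $W$ among all strategies.
\end{lemma}

\textbf{Proof:} Fix an input with $f=1$. Every strategy hears exactly $n-k$ of the nodes holding $1$, and $W$ is the sum of $1/p_i$ over the other nodes holding $1$. Since $1/p_i$ is nonincreasing in $i$, this sum is largest when the ones heard are the $n-k$ highest ones. These are the ones that $R$ hears, because a node called by $R$ has at most $n-k-1$ ones above it: at most $s$ already heard, and at most $n-k-1-s$ at silent nodes.

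Now fix an input with $f=0$. Every strategy hears exactly $k+1$ of the nodes holding $0$, and $W$ is the sum of $1/(1-p_i)$ over the other nodes holding $0$. This sum is largest when the zeros heard are the $k+1$ lowest zeros. These are the zeros that $R$ hears, because a node called by $R$ has at most $z+(k-z)=k$ zeros below it. $\Box$

By Lemma \ref{lemma_max}, $R$ maximizes $E[W]$. By Lemma \ref{lemma_mean}, it therefore minimizes $E[T]$.

If some $p_i$ is $0$ or $1$, replace every $p_i$ by $\epsilon+(1-2\epsilon)p_i$, where $0<\epsilon<1/2$. This preserves the order of the probabilities and leaves $R$ unchanged. For each fixed strategy, $E[T]$ is a polynomial in $\epsilon$, so $R$ remains optimal in the limit $\epsilon \to 0$. This proves the theorem. $\Box$

\section{Optimal ordering for unequal costs}\label{sec_costs}
Suppose now that a transmission by node $i$ costs $c_i \ge 0$, and that $0<p_i<1$ for all $i$. Let $L_1$ list the nodes in nondecreasing order of $c_i/p_i$, and let $L_0$ list them in nondecreasing order of $c_i/(1-p_i)$. Scaling the payments by $c_i$ recovers the rule of \cite{BenDov,SB}.

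\begin{theorem}\label{thm_costs}
For independent bits with $0<p_i<1$ and costs $c_i \ge 0$, the following strategy computes $\Pi_{n-k}$ at minimum expected total cost. After hearing $s \le n-k-1$ ones and $z \le k$ zeros, call any node that is both among the first $n-k-s$ silent nodes of $L_1$ and among the first $k+1-z$ silent nodes of $L_0$.
\end{theorem}

\textbf{Proof:} The details are in the Appendix. This result is not used in the proof of Theorem \ref{thm_main}.

\section{Concluding remarks}
For a threshold function of independent bits, paying the silent nodes turns the ordering problem into a selection problem on each input. This explains why only the ranking of the probabilities matters: their values set the payments, but their ranking already decides which payments are the cheapest to give up. Independence enters only in Lemma \ref{lemma_mean}, which can fail for correlated measurements. The argument also relies on each bit being either fully revealed or untouched. Block codes need not have this property, and we make no claim about the block computation conjecture of \cite{KK}.

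\appendix[Proof of Theorem \ref{thm_costs}]
There are $n-s-z$ silent nodes, and the sizes of the two sets in the statement add up to $n-s-z+1$. Hence the sets intersect and the strategy is well defined.

Multiply the payment (\ref{eq_pay}) to node $i$ by $c_i$. As in Lemma \ref{lemma_mean}, a silent node $i$ now has conditional expected payment $c_i$. The expected total cost of any strategy is therefore $\sum_i c_i-E[W]$.

On an input with $f=1$, the total $W$ is the sum of $c_i/p_i$ over the unheard ones. It is largest when the $n-k$ ones heard are the first $n-k$ ones in $L_1$. The stated strategy achieves this, since a node that it calls is preceded in $L_1$ by at most $s+(n-k-1-s)=n-k-1$ ones.

On an input with $f=0$, the total $W$ is likewise largest when the $k+1$ zeros heard are the first $k+1$ zeros in $L_0$. The strategy achieves this too, since a node that it calls is preceded in $L_0$ by at most $z+(k-z)=k$ zeros. It thus maximizes $W$ on every input, and so minimizes the expected total cost. $\Box$

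\begin{thebibliography}{99}

\bibitem{KK}
H.~Kowshik and P.~R. Kumar.
Optimal ordering of transmissions for computing Boolean threshold functions.
arXiv:1004.5571, 2010.

\bibitem{AJO}
J.~Acharya, A.~Jafarpour, and A.~Orlitsky.
Expected query complexity of symmetric Boolean functions.
In \emph{Proc. 49th Allerton Conference on Communication, Control, and Computing}, 2011.

\bibitem{Halpern}
J.~Halpern.
Fault-testing of a $k$-out-of-$n$ system.
\emph{Operations Research}, 22(6):1267--1271, 1974.

\bibitem{BenDov}
Y.~Ben-Dov.
Optimal testing procedures for special structures of coherent systems.
\emph{Management Science}, 27(12):1410--1420, 1981.

\bibitem{SB}
S.~Salloum and M.~A. Breuer.
An optimum testing algorithm for some symmetric coherent systems.
\emph{Journal of Mathematical Analysis and Applications}, 101(1):170--194, 1984.

\bibitem{CSF}
M.-F. Chang, W.~Shi, and W.~K. Fuchs.
Optimal diagnosis procedures for $k$-out-of-$n$ structures.
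\emph{IEEE Transactions on Computers}, 39(4):559--564, 1990.

\bibitem{GNTZ}
A.~Gupta, V.~Nagarajan, R.~Tan, and Z.~Zhuo.
Semi-bandit learning for $k$-of-$n$ sequential testing.
arXiv:2612.22510, 2026.

\bibitem{GGHK}
D.~Gkenosis, N.~Grammel, L.~Hellerstein, and D.~Kletenik.
The stochastic score classification problem.
arXiv:1806.10660, 2018.

\bibitem{HPS}
L.~Hellerstein, B.~M. Plank, and K.~Schewior.
Approximating matroid basis testing for partition matroids using budget-in-expectation.
arXiv:2601.06723, 2026.

\bibitem{Weber}
R.~Weber.
On the Gittins index for multiarmed bandits.
\emph{Annals of Applied Probability}, 2(4):1024--1033, 1992.

\bibitem{KWW}
R.~Kleinberg, B.~Waggoner, and E.~G. Weyl.
Descending price optimally coordinates search.
In \emph{Proc. ACM Conference on Economics and Computation}, 2016.

\bibitem{Singla}
S.~Singla.
The price of information in combinatorial optimization.
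In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2018.

\end{thebibliography}
\end{document}
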